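# The Identification Capacity of Wideband Gaussian Channels with Error Exponent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The white Gaussian channel with a power constraint and no bandwidth constraint has finite Shannon capacity $C$ but infinite identification capacity. We require the two identification errors to vanish with exponents $E_1,E_2>0$, and show that the identification capacity remains infinite if and only if $\sqrt{E_1}+\sqrt{E_2}\le\sqrt C$. Beyond this threshold it is smaller than $C$. On an explicit region of exponents beyond the threshold we prove that it equals

$$\Bigl(\sqrt C-\sqrt{E_2}-\frac{E_1}{2\sqrt C}\Bigr)^2-E_2 .$$

If the number of signal dimensions grows superlinearly but subexponentially with time, the formula holds on a larger explicit region, which contains every $E_1<2C$ together with all sufficiently small $E_2$. Outside these regions we give bounds on the finite capacities. The converse rests on a key lemma which, beyond the threshold, replaces an arbitrary code by a finite-alphabet model without any assumption on the dimension of the input.

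# 1 Introduction

Identification codes were introduced by Ahlswede and Dueck [1]. The receiver tests only whether one message of its choice was sent, and the number of messages can then grow like $\exp(e^{nR})$. Ahlswede and Dueck also asked which triples $(R,E_1,E_2)$ are achievable, where $E_1$ is the exponent of missing the true message and $E_2$ is the exponent of accepting a false one. For discrete memoryless channels they achieved the sphere-packing exponent at rate $R+2E_2$ as $E_1$, and they proved the converse $R+2E_2\le C$. These bounds meet as $E_1\to0$. At the other extreme, Ahlswede, Cai and Zhang [2] related identification with zero miss probability to zero-undetected-error transmission. We know of no published exact value for a Gaussian channel with both exponents positive.

Converse theorems for identification are usually obtained from channel resolvability (Han and Verdú [3], Hayashi [4], Watanabe [5]). This method counts input distributions, and so it needs a finite input alphabet. Han [6] extended it to continuous inputs by quantization, under conditions on the size of the input set and on the Fisher information. He obtained the identification capacity of discrete-time Gaussian channels in this way. A second-order refinement is given in [7]. Error exponents of deterministic codes, a different problem, are studied in [8].

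Some condition on the input is unavoidable. Burnashev [9] showed that the white Gaussian channel without a bandwidth constraint has infinite identification capacity.

In this paper we show that a sufficiently strong reliability requirement can take the place of such a condition, and we compute the resulting capacity on an explicit region. Let $E_1,E_2>0$ and put

$$a=\sqrt{E_1},\qquad b=\sqrt{E_2},\qquad c=\sqrt C,\qquad s^*=c-b-\frac{E_1}{2c},\qquad R^*=(s^*)^2-E_2 .\tag{1.1}$$

Without a bandwidth constraint, the capacity is infinite exactly when $a+b\le c$. When $a+b>c$, it is less than $C$, and it equals $R^*$ provided that

$$s^*>b,\qquad E_1\ge 2bc,\qquad (R^*+2E_2)(a+b)^2\ge 4CE_2 .\tag{1.2}$$

If the dimension grows superlinearly but subexponentially, (1.2) alone implies that the capacity is $R^*$. We do not determine the finite capacities when (1.2) fails.

Section 2 contains the definitions and the direct theorem. Its code combines the set systems of [1] with an erasure rule of the kind studied by Forney [10] and Viterbi [11]. As in [2], an erasure leads to acceptance.

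The main work is the converse. Section 3 proves the key lemma. It uses an energy-increment argument as in weak regularity lemmas [12], the conditioning or "pinning" argument of [13], [14], and Borell's reverse hypercontractive inequality [15]. Section 4 shows that, at reduced signal power, almost all messages of the finite model have the same output distribution. Under (1.2) this holds up to a power beyond the reach of the counting argument. Section 5 deduces the fundamental theorem, and Section 6 applies it to the infinite-bandwidth channel and to the discrete-time AWGN channel.

# 2 Identification capacity with error exponents

Logarithms are natural, and $t_+=\max\{t,0\}$. We write $\alpha_n\lesssim\beta_n$ if $\alpha_n\le e^{o(n)}\beta_n$.

At time $n$ the channel has dimension $d_n\in\{1,2,\dots,\infty\}$ and is given by

$$Y=x+Z,\qquad |x|^2\le C,\tag{2.1}$$

where the coordinates of $Z$ are independent $N(0,1/(2n))$ variables. Its transition probability is denoted by $W(\cdot|x)$. In finite dimension, $\phi(z)\propto e^{-n|z|^2}$ is the density of $Z$.

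The waveform channel on $[0,n]$ with power $P$ and one-sided noise density $N_0$ is the case $d_n=\infty$, $C=P/N_0$. This follows by an orthonormal expansion and a change of scale.

An identification code consists of input distributions $Q_1,\dots,Q_{N_n}$ on the ball $|x|\le c$ and decoding sets $\mathcal D_1,\dots,\mathcal D_{N_n}$. Its error probabilities are

$$\mu_n=\max_i Q_iW(\mathcal D_i^c),\qquad \lambda_n=\max_{i\ne j}Q_jW(\mathcal D_i).$$

**Definition 2.1** A rate $R$ is *$(E_1,E_2)$-achievable* if there are codes such that

$$\mu_n\lesssim e^{-nE_1},\qquad \lambda_n\lesssim e^{-nE_2},\qquad \liminf_{n\to\infty}\frac1n\log\log N_n\ge R .$$

**Definition 2.2 ($(E_1,E_2)$-identification capacity)** $D(E_1,E_2)$ is the supremum of $0$ and all $(E_1,E_2)$-achievable rates.

A code in infinite dimension can be replaced by one in some finite dimension. Approximate each $\mathcal D_i$ by a cylinder set, to within $e^{-n^2}$ in the measure $\sum_jQ_jW$, and project the inputs onto the coordinates involved.

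We shall use the following consequence of the Neyman–Pearson lemma. If $\Phi$ is the standard normal distribution function, then for every set $\mathcal B$

$$\Phi^{-1}(W(\mathcal B|x'))\ge\Phi^{-1}(W(\mathcal B|x))-\sqrt{2n}\,|x-x'| .\tag{2.2}$$

**Theorem 2.1 (Direct theorem)**

1. If $d_n=\infty$ and $a+b\le c$, then $D(E_1,E_2)=\infty$.
2. If $d_n/n\to\infty$ and $s^*>b$, then $D(E_1,E_2)\ge R^*$.

*Proof:* For the first claim, send $c$ times the $i$-th basis vector and accept message $i$ if $y_i\ge b$. Then $\mu_n\le e^{-n(c-b)^2}$ and $\lambda_n\le e^{-nb^2}$, however many messages there are.

For the second claim put $s=s^*$, $v=c-b$ and $g=v-s=E_1/(2c)$. Let $L_1=\lceil e^{ns^2}\rceil$ and $L_2=\lceil e^{nb^2}\rceil$. Choose unit vectors $e_k$, indexed by $k\in\{1,\dots,L_1\}\times\{1,\dots,L_2\}$, whose pairwise inner products have modulus at most $\epsilon$. Independent uniform vectors give

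$$\epsilon^2=4\bigl(1+\log (L_1L_2)\bigr)/d_n\to0,\tag{2.3}$$

and we may take $\epsilon=0$ if $d_n=\infty$.

A random function $\{1,\dots,L_1\}\to\{1,\dots,L_2\}$ agrees with a given one in more than $4L_1/L_2$ places with probability at most $e^{-2L_1/L_2}$. Greedy selection therefore gives $N_n\ge e^{2L_1/L_2}$ functions whose graphs $A_i$ meet pairwise in at most $4L_1/L_2$ points. The rate is $s^2-b^2=R^*$.

To send message $i$, transmit $ce_l$ with $l$ uniform on $A_i$. Put $\xi_k=\langle e_k,Y\rangle$. Receiver $i$ rejects if and only if some $k\notin A_i$ satisfies

$$\xi_k\ge v\quad\text{and}\quad \xi_k\ge\xi_l+g\ \text{ for all } l\in A_i .\tag{2.4}$$

Suppose that $l\in A_i$ is sent. If $k$ satisfies (2.4), then the Gaussian variable

$$v\xi_k-(c-s)\xi_l=(c-s)(\xi_k-\xi_l)+(s-b)\xi_k$$

exceeds its mean by at least $v^2+(c-s)^2-O(\epsilon C)$. Its variance is $(v^2+(c-s)^2+O(\epsilon C))/(2n)$. The union bound over $k$ gives, up to $O(\epsilon C)$, the miss exponent

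$$v^2+(c-s)^2-s^2-b^2=E_1 .$$

Suppose next that another message is sent. The transmitted index $k$ lies in $A_i$ with probability at most $4/L_2$. The event $\xi_k<v$ has probability at most $e^{-nb^2}$. If neither occurs, acceptance requires $\xi_l>\xi_k-g$ for some $l\in A_i$. In that case

$$s\xi_l-b\xi_k=s(\xi_l-\xi_k)+(s-b)\xi_k$$

exceeds its mean by at least $s^2+b^2-O(\epsilon C)$. Its variance is $(s^2+b^2+O(\epsilon C))/(2n)$, and the union bound over $l$ gives the exponent $E_2-O(\epsilon C)$. □

# 3 Reduction to a finite input alphabet

Throughout the converse we assume that

$$\log d_n=o(n)\qquad\text{or}\qquad a+b>c .\tag{3.1}$$

In the second case no quantizer of useful size approximates all inputs. We shall instead split each input into a part $U$ with a short description and a remainder $V$, which need not be small. The remainders of the other messages are invisible to a receiver. Its own remainder can be removed at a computable cost in the two exponents, and when $a+b>c$ the power saved makes up for that cost.

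**Definition 3.1 (Finite model)** A *finite model* with parameters $(R,E_1,E_2)$ is specified for a sequence of real numbers $n\to\infty$. It consists of a finite-valued random message $M$, finitely supported distributions $P_i$ on the sphere $|u|=c$ of a Euclidean space, sets $\mathcal B_i$, and a set $\mathcal G$.

Let $U,U_1,U_2$ be independent draws from $P_M$ given $M$. Let $U'$ have the law of $U$ and be independent of $M$. We require the following properties.

**(F1)** $\Pr\{U\in\mathcal G\}\to1$, and

$$\Pr\{U+Z\notin\mathcal B_M\}\lesssim e^{-nE_1},\qquad \Pr\{U'\in\mathcal G,\ U'+Z\in\mathcal B_M\}\lesssim e^{-nE_2}.$$

**(F2)** The mutual information satisfies $I(U_1;U_2)\lesssim e^{-nR}$.

**(F3)** If $\delta\ge0$ and $(p-R)_++(\delta-a)_+^2<E_2$, then

$$\Pr\bigl\{P_M(\{u:|u-U|\le\delta\})\ge e^{-np}\bigr\}\to0 .$$

The first lemma makes the notion of invisibility precise. It uses Borell's inequality [15] (see also [16]): if $Z_1,Z_2$ are independent copies of $Z$ and $0<\rho<1$, then

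$$\Pr\{Z_1\in\mathcal A,\ \rho Z_1+\sqrt{1-\rho^2}\,Z_2\in\mathcal B\}\ge\bigl(\Pr\{Z\in\mathcal A\}\Pr\{Z\in\mathcal B\}\bigr)^{1/(1-\rho)} .\tag{3.2}$$

**Lemma 3.1** For each $n$, let $T$ be a finite-valued random variable, $U$ a vector determined by $T$, and $V$ a random vector with $|V|\le2c$. Let $\mathcal D$ be a finite-valued random set, independent of $V$ given $T$. Let $V_j$, $j\le\lceil e^{n^2}\rceil$, be further independent draws from the law of $V$ given $T$. Suppose that

$$\max_j|\langle V,V_j\rangle|\to0\quad\text{in probability}\tag{3.3}$$

and that $\mathrm E\,W(\mathcal D|U+V)\lesssim e^{-nE}$. Then there is an event $G$, determined by $T$, such that

$$\Pr G\to1,\qquad \mathrm E[1_GW(\mathcal D|U)]\lesssim e^{-nE}.$$

*Proof:* Choose $\epsilon=\epsilon_n\to0$ with $\epsilon\ge1/n$, so that the maximum in (3.3) exceeds $\epsilon$ with vanishing probability. Call $V$ *isolated* if

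$$\Pr\{|\langle V,V_1\rangle|>\epsilon\mid T,V\}\le e^{-n^2}.$$

If $V$ is not isolated, the maximum exceeds $\epsilon$ with conditional probability at least $1-1/e$. Hence $V$ is isolated with probability tending to one.

Let $G$ be the event that $\Pr\{V\text{ is isolated}\mid T\}\ge1/2$. On $G$, let $\nu$ be the law of $V$ given $T$ and given isolation. Put $\rho=\epsilon^{1/4}$ and

$$f(z)=\int\exp\Bigl(\frac{2n\langle v,z\rangle}{\rho}-\frac{n|v|^2}{\rho^2}\Bigr)\nu(dv).$$

Then $\mathrm Ef(Z)=1$, and

$$\mathrm Ef(Z)^2=\iint e^{2n\langle v,v'\rangle/\rho^2}\nu(dv)\nu(dv')\le e^{2n\sqrt\epsilon}+2e^{-n^2+8Cn^{3/2}}=e^{o(n)} .$$

By the Paley–Zygmund inequality, $\Pr\{f(Z)\ge1/2\}\ge e^{-o(n)}$.

The vector $v+Z$ has the law of $\rho(v/\rho+Z_1)+\sqrt{1-\rho^2}Z_2$. For fixed $T$ and $\mathcal D$, inequality (3.2) thus gives

$$\int W(\mathcal D|U+v)\nu(dv)=\mathrm E\bigl[f(Z_1)1_{\mathcal D}(U+\rho Z_1+\sqrt{1-\rho^2}Z_2)\bigr]\ge e^{-o(n)}W(\mathcal D|U)^{1/(1-\rho)},$$

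uniformly on $G$. The left side is at most $2\,\mathrm E[W(\mathcal D|U+V)\mid T,\mathcal D]$. Taking expectations and applying Jensen's inequality proves the claim, since $\rho\to0$. □

**Lemma 3.2 (Key lemma)** Assume (3.1), and let $0<R<D(E_1,E_2)$. Then a finite model with parameters $(R,E_1,E_2)$ exists.

*Proof:* Take codes of an achievable rate larger than $R$, in finite dimension, and put $K=\lceil e^{nR}\rceil$. Condition each $Q_i$ on the inputs satisfying

$$W(\mathcal D_i^c|x)\le2\mu_n .\tag{3.4}$$

This at most doubles $\lambda_n$. Let $M$ be uniform on the messages and let $X\sim Q_M$.

*Step 1: Sketches.* A *sketch* is a random variable $S$ with finite range $\mathcal S$ that is independent of $X$ given $M$. A message $M'$ generated from $S$ alone equals $M$ with probability at most $|\mathcal S|/N_n$. Therefore, if $\log|\mathcal S|\le Ke^{o(n)}$,

$$\mathrm E\,W(\mathcal D_{M'}|X)\le2\lambda_n+|\mathcal S|/N_n\lesssim e^{-nE_2}.\tag{3.5}$$

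*Step 2: Quantization.* We construct a number $\Lambda=e^{o(n)}$ with $\Lambda\ge n^3$, a sketch $S_0$ with at most $e^{K\Lambda}$ values, and subsets $\mathcal U_{s_0}$ of the input ball with at most $e^\Lambda$ points each. Let $\tilde U$ be the point of $\mathcal U_{S_0}$ nearest to $X$, and put $\tilde V=X-\tilde U$.

Call a sketch *admissible* if it contains $S_0$ and has at most $e^{2K\Lambda}$ values. The construction will ensure that

$$\mathrm E\max_{w\in\mathcal T_S}|\langle\tilde V,w\rangle|=O(n^{-1/4}),\tag{3.6}$$

uniformly over admissible $S$ and over sets $\mathcal T_s$ of at most $e^{n\Lambda}$ vectors of norm at most $2c$.

If $\log d_n=o(n)$, take $S_0$ constant and let $\mathcal U$ be a minimal $1/n$-net of the ball. Then (3.6) is immediate.

Otherwise, let $\Delta_l$ be the infimum of $\mathrm E\,\mathrm{dist}(X,\mathcal U_S)^2$ over all sketches and sets with $\log|\mathcal S|\le Kn^{3l}$ and $\log|\mathcal U_s|\le n^{3l}$. These numbers are nonincreasing and lie in $[0,C]$. Hence some $1\le l\le\lceil\sqrt n\rceil$ satisfies $\Delta_l-\Delta_{l+1}\le C/\sqrt n$. Put $\Lambda=n^{3l}$, and choose $S_0$ and $\mathcal U_{s_0}$ attaining $\Delta_l$ to within $1/\sqrt n$. By projection we may assume that the points lie in the ball.

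To verify (3.6), observe that the sets $\{u\pm\tau w:u\in\mathcal U_{S_0},\,w\in\mathcal T_S\}$ are allowed in the definition of $\Delta_{l+1}$. Consequently

$$2\tau\,\mathrm E\max_{w\in\mathcal T_S}|\langle\tilde V,w\rangle|\le(C+1)/\sqrt n+4C\tau^2,$$

and $\tau=n^{-1/4}$ gives (3.6).

We next equalize the norms. Put $\kappa=\lceil\log n\rceil$. By (3.6) with $\mathcal T=\mathcal U$, there is an $r_n\in[0,c]$ such that the event

$$\max_{w\in\mathcal U_{S_0}}|\langle\tilde V,w\rangle|\le n^{-1/8},\qquad r_n\le|\tilde U|\le r_n+c/\kappa$$

has probability at least $1/(2\kappa)$ for large $n$. *From now on the law of $(M,S_0,X)$ is conditioned on this event.* Further sketches are generated from $(M,S_0)$. Expectations of nonnegative quantities grow by a factor of at most $2\kappa$, so the last bound in (3.5) remains valid.

Let $U$ be $\tilde U$ shrunk radially to norm $r_n$, and put $V=X-U$. Write $P_M$ for the law of $U$ given $(M,S_0)$. With $\epsilon_n=n^{-1/8}+C/\kappa$, we have almost surely

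$$|\langle V,u\rangle|\le\epsilon_n\quad\text{for every value } u \text{ that } U \text{ can take given } S_0 .\tag{3.7}$$

Moreover, (3.6) holds for $V$ with $o(1)$ on the right side.

This has the following consequence. Let $T=(S,\ell)$ determine $U$, where $S$ is admissible and $\ell$ is any label with at most $Ke^{2\Lambda}$ values for each value of $S$. *Then (3.3) holds, also after conditioning on an event whose probability is bounded away from zero.* To see this, draw $\lceil e^{n^2}\rceil$ independent copies of $V$ in advance for every pair $(s,\ell)$. Let $\mathcal T_s$ be their union over $\ell$, and apply (3.6) to each realization of these sets.

Pass to a subsequence on which $r_n\to r$. Put $C_1=0$ if the net was used, and $C_1=C-r^2$ otherwise. In both cases $|V|^2\le C_1+o(1)$ uniformly. Define

$$\theta=1-\frac{C_1}{(a+b)^2}.$$

By (3.1),

$$0<\theta\le1,\qquad r^2\le\theta C .\tag{3.8}$$

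*Step 3: The mass of a ball.* Put $\varpi=P_M(\{u:|u-U|\le\delta\})$. We claim that

$$(p-R)_++(\delta-\sqrt\theta a)_+^2<\theta E_2\quad\Longrightarrow\quad\Pr\{\varpi\ge e^{-np}\}\to0 .\tag{3.9}$$

Suppose that the probability stays bounded away from zero along a subsequence.

Let $S$ consist of $S_0$ and $K$ independent samples from $P_M$. Form $S^*$ by choosing a position $k$ uniformly and replacing the sample there by a point $U^*$, drawn from $P_M$ conditioned on $|U^*-U|\le\delta$. Generate $M'$ from the posterior law of $M$ given $S$, evaluated at $S^*$.

Given $(M,S_0,X)$, the law of $S^*$ has density $H/(K\varpi)$ with respect to the law of $S$, where $H$ counts the samples within distance $\delta$ of $U$. For $S^*$, the conditional mean of $H$ is at most $1+K\varpi$. Hence the event

$$\varpi\ge e^{-np},\qquad H\le n(1+K\varpi)$$

has probability bounded away from zero. Condition on it. The density is then $\lesssim e^{n(p-R)_+}$, and (3.5) gives

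$$\mathrm E\,W(\mathcal D_{M'}|X)\lesssim e^{-n(E_2-(p-R)_+)} .$$

Lemma 3.1, with $T=(S,k,U^*,U)$, yields an event $G$ with $\Pr G\to1$ and

$$\mathrm E[1_GW(\mathcal D_{M'}|U)]\lesssim e^{-n(E_2-(p-R)_+)} .\tag{3.10}$$

On the other hand, $U^*$ is a possible sample of message $M'$. So there is an input $x=U^*+v$ of that message satisfying (3.4), with $v$ satisfying (3.7). Thus $|x-U|^2\le C_1+\delta^2+o(1)$, and (2.2) gives

$$W(\mathcal D_{M'}|U)\ge\exp\Bigl(-n\bigl(\sqrt{C_1+\delta^2}-a\bigr)_+^2-o(n)\Bigr).\tag{3.11}$$

The plane vector $(\sqrt{C_1},\delta)$ is coordinatewise at most

$$(\sqrt{1-\theta}\,a,\ \sqrt\theta\,a)+\bigl(\sqrt{1-\theta}\,b,\ (\delta-\sqrt\theta a)_+\bigr).$$

By the triangle inequality,

$$\bigl(\sqrt{C_1+\delta^2}-a\bigr)_+^2\le(1-\theta)E_2+(\delta-\sqrt\theta a)_+^2<E_2-(p-R)_+ .$$

So (3.10) and (3.11) contradict each other, which proves (3.9).

*Step 4: Pinning.* Let $U_1,U_2,\dots$ be independent samples from $P_M$, and put $h_j=H(U_{j+1}|S_0,U_1,\dots,U_j)$. By exchangeability,

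$$I(U_{j+1};U_{j+2}|S_0,U_1,\dots,U_j)=h_j-h_{j+1}.$$

Since $h_0\le\Lambda$, this is at most $\Lambda/K\lesssim e^{-nR}$ for some $j<K$. For that $j$, let $S_1=(S_0,U_1,\dots,U_j)$.

*Step 5: New decoding sets.* Apply (3.5) and Lemma 3.1 with $T=(S_1,U)$ and with $M'$ drawn from the posterior given $S_1$. We obtain sets $\mathcal G=\mathcal G_{S_1}$ with $\Pr\{U\in\mathcal G\}\to1$, such that the sub-probability density

$$q(y)=\sum_{u\in\mathcal G}\Pr\{U=u|S_1\}\,\phi(y-u)$$

satisfies

$$\mathrm E\int_{\mathcal D_M}q\lesssim e^{-nE_2}.\tag{3.12}$$

Here we used the fact that $(S_1,M')$ and $(S_1,M)$ have the same law. Define

$$p_i(y)=\sum_uP_i(u)\phi(y-u),\qquad \psi_i=\min\{e^{n\theta E_1},\,e^{n\theta E_2}q/p_i\},$$

$$\mathcal B_i=\{y:e^{n\theta E_1}p_i(y)>e^{n\theta E_2}q(y)\}.$$

Then

$$\int\psi_ip_i=e^{n\theta E_1}\int_{\mathcal B_i^c}p_i+e^{n\theta E_2}\int_{\mathcal B_i}q .\tag{3.13}$$

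We show that, for almost every input $x=u+v$ of message $i$,

$$\int\psi_i\,dW(\cdot|u)\lesssim e^{n(1-\theta)E_1}\int_{\mathcal D_i^c}\psi_i\,dW(\cdot|x)+e^{n(1-\theta)E_2}\int_{\mathcal D_i}\psi_i\,dW(\cdot|u),\tag{3.14}$$

with a uniform subexponential factor. We may assume that $|v|^2\ge\epsilon_n$. Otherwise, add to $v$ a component $\sqrt{\epsilon_n}$ in a new coordinate on which $\mathcal D_i$ and $\psi_i$ do not depend.

By Fubini's theorem, it suffices to prove (3.14) on each line $y=u+z+\tau v$, where $z\perp v$. On this line $\tau$ is Gaussian with variance $1/(2n|v|^2)$. Its mean is $0$ under $W(\cdot|u)$ and $1$ under $W(\cdot|x)$.

Let $\psi^0=\psi_i(u+z)$. By (3.7), $|\log(\psi_i(y)/\psi^0)|\le4n\epsilon_n|\tau|$. The left side of (3.14) is therefore at most

$$2\psi^0e^{4n\epsilon_n^2/|v|^2}\lesssim\psi^0 .$$

For the right side put $\gamma=b/(a+b)$, so that

$$\gamma^2C_1=(1-\theta)E_2,\qquad(1-\gamma)^2C_1=(1-\theta)E_1 .$$

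Consider the interval $|\tau-\gamma|\le1/(\sqrt n|v|)$. On it $\psi_i\ge e^{-o(n)}\psi^0$. Each of the two Gaussian densities, multiplied by its prefactor in (3.14), is at least $\sqrt n|v|e^{-o(n)}$ there. However $\mathcal D_i$ divides the interval, the right side is thus at least $e^{-o(n)}\psi^0$. This proves (3.14).

Now average (3.14). In its first term use $\psi_i\le e^{n\theta E_1}$ and (3.4). In its second term use $\psi_ip_i\le e^{n\theta E_2}q$ and (3.12). The result is $\mathrm E\int\psi_Mp_M\lesssim1$. By (3.13), property (F1) holds on average over $S_1$, with exponents $\theta E_1$ and $\theta E_2$.

*Step 6: Rescaling.* By Markov's inequality, we can fix a value of $S_1$ for which the conclusions of Steps 3–5 all hold conditionally. For (3.9) it suffices, by monotonicity, to treat rational $(p,\delta)$. These are handled together by summing their probabilities with summable positive weights.

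Put $\theta_n=\max\{\theta,r_n^2/C\}$, which tends to $\theta$ by (3.8). Append a common constant coordinate to all the vectors $u$ so that $|u|^2=\theta_nC$. Then divide inputs and outputs by $\sqrt{\theta_n}$, which replaces $n$ by $\theta_nn$.

This gives a finite model with parameters $(R/\theta,E_1,E_2)$. Since (F2) and (F3) become weaker as the rate decreases, it also has parameters $(R,E_1,E_2)$. □

# 4 Resolvability at reduced signal power

Fix a finite model. For $0<t\le1$, define the output densities and the information density of the message by

$$p_i^t(y)=\sum_uP_i(u)\phi(y-tu),\qquad p^t=\mathrm E\,p_M^t,\qquad \imath_t(i;y)=\frac1n\log\frac{p_i^t(y)}{p^t(y)} .$$

With $s=tc$, the attenuated channel has capacity at most $s^2$. The counting argument of [3] forces messages to share an output distribution when $s^2<R$. The next lemma uses (F3) to go beyond this range. Put

$$\omega(\delta)=\min\Bigl\{1,\frac{\delta^2}{4C-\delta^2}\Bigr\}\quad(0\le\delta<2c),\qquad\omega(2c)=1 .$$

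**Lemma 4.1** Suppose that $s=tc$ satisfies

$$s^2(1-\omega(\delta))<R+\bigl(E_2-(\delta-a)_+^2\bigr)_+\qquad(0\le\delta\le2c).\tag{4.1}$$

Then $\mathrm E\int|p_M^t-p^t|\to0$. In particular, $\imath_t(M;tU+Z)\to0$ in probability.

*Proof:* By compactness, (4.1) holds with a margin of $10\epsilon$ for some $\epsilon>0$. Define

$$g_u(y)=\phi(y-tu)\,1\{\langle u,y\rangle\le tC+\epsilon,\ p^t(y)\ge e^{-n\epsilon}\phi(y)\},\qquad h(u,u')=\int\frac{g_ug_{u'}}{p^t}.$$

The truncation removes vanishing mass, that is, $\mathrm E\int g_U\to1$.

Let $\langle u,u'\rangle=\varrho C$. For every $\sigma\in[0,1]$,

$$\begin{aligned}
h(u,u')&\le e^{n\epsilon}\,\mathrm E\Bigl[e^{2nt\langle u+u',Z\rangle-2ns^2}1\{\langle u+u',Z\rangle\le2tC+2\epsilon\}\Bigr]\\
&\le\exp\Bigl(ns^2\bigl[2\sigma^2(1+\varrho)+2-4\sigma\bigr]+5n\epsilon\Bigr).
\end{aligned}$$

Choosing $\sigma=1/(1+\varrho_+)$ gives

$$\frac1n\log h(u,u')\le s^2\bigl(1-\omega(|u-u'|)\bigr)+5\epsilon .\tag{4.2}$$

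Divide $[0,2c]$ into finitely many intervals on which each side of (4.1) varies by at most $\epsilon$. For a given interval, let $\vartheta$ be the supremum of the right side of (4.2) over it. Call the interval *far* if $\vartheta\le R-2\epsilon$, and *near* otherwise.

For a near interval with right endpoint $\delta$, the number $p=\vartheta+\epsilon$ satisfies

$$R-\epsilon<p\le R+\bigl(E_2-(\delta-a)_+^2\bigr)_+-3\epsilon .$$

So (F3) applies to $(p,\delta)$. Let $\chi(i,u)$ be the indicator that, for every near interval, the corresponding ball of radius $\delta$ about $u$ has $P_i$-mass below $e^{-np}$. Then $\mathrm E\chi(M,U)\to1$, and each near interval contributes at most $e^{-n\epsilon}$ to

$$\mathrm E[\chi(M,U_1)h(U_1,U_2)] .$$

Let $h_{\rm f}$ be $h$ restricted to pairs at far distances, and put $L=e^{n(R-\epsilon)}$. Then $h_{\rm f}/L\to0$ uniformly. The variational formula for divergence gives

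$$\mathrm Eh_{\rm f}(U_1,U_2)\le L\,I(U_1;U_2)+L\log\mathrm Ee^{h_{\rm f}(U,U')/L},$$

where $U$ and $U'$ are independent. The first term vanishes by (F2). The second is at most $1+o(1)$, because $\mathrm Eg_U\le p^t$ implies $\mathrm Eh(U,U')\le1$.

Consequently, the functions $f_i=\sum_uP_i(u)\chi(i,u)g_u\le p_i^t$ satisfy

$$\mathrm E\int f_M\to1,\qquad\mathrm E\int f_M^2/p^t\le1+o(1).$$

Hence $\mathrm E\int(f_M-p^t)^2/p^t\to0$, and the Cauchy–Schwarz inequality completes the proof. □

# 5 Fundamental theorem

The next lemma shows that the attenuated output cannot carry too little information about the message.

**Lemma 5.1** In a finite model, let $0<t\le\eta\le1$, $\beta\ge0$ and $\alpha$ satisfy

$$\alpha+(1-\eta)^2C<E_2,\qquad(1-2t+\eta^2)C-\beta<E_1 .\tag{5.1}$$

Let $F$ be the event that $\imath_t(M;tU+Z)\le\alpha$ and, if $\beta>0$, that also $\imath_\eta(M;\eta U+Z)\ge\alpha+\beta$. Then $\Pr F\to0$.

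*Proof:* Suppose that $\Pr F\ge2\zeta>0$ along a subsequence. Fix a small $\epsilon>0$, and add to $F$ the requirements $U\in\mathcal G$ and $|\langle U,Z\rangle|\le\epsilon$. Eventually we still have $\Pr F\ge\zeta$.

Put $Y=tU+Z$, and let $(M',U')$ be a conditionally independent copy of $(M,U)$ given $Y$. Let $F'$ be the event $F$ for this copy, whose noise is $Y-tU'$. Then $\Pr(F\cap F')\ge\zeta^2$, and

$$\mathrm E[\langle U,U'\rangle1_{F\cap F'}]=\mathrm E\bigl|\mathrm E[U1_F|Y]\bigr|^2\ge0 .$$

It follows that the event $A=F\cap F'\cap\{\langle U,U'\rangle\ge-\epsilon\}$ satisfies

$$\Pr A\ge\frac{\zeta^2\epsilon}{C+\epsilon}.\tag{5.2}$$

Put $Y'=Y+(\eta-t)U'$. We shall show that $A\cap\{Y'\in\mathcal B_M\}$ and $A\cap\{Y'\notin\mathcal B_M\}$ both have vanishing probability. Below, $\pi$ and $P$ are the laws of $M$ and $U$, and $y=y'-(\eta-t)u'$.

*Acceptance.* The density of $(M,U',Y')$ is

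$$\pi(i)e^{n\imath_t(i;y)}P(u')\phi(y'-\eta u').$$

On $A$, it is at most $e^{n(\alpha+(1-\eta)^2C+2\epsilon)}\pi(i)P(u')\phi(y'-u')$. By (F1),

$$\Pr(A\cap\{Y'\in\mathcal B_M\})\lesssim e^{n(\alpha+(1-\eta)^2C+2\epsilon-E_2)} .\tag{5.3}$$

*Rejection.* For a finitely supported distribution $Q$ on the sphere, write its posterior at attenuation $t$ as

$$Q(u'|y)=\frac{Q(u')}{\sum_wQ(w)e^{2nt\langle w-u',y\rangle}} .$$

Since $\langle w-u',u'\rangle\le0$, we have

$$Q(u'|y)\le Q(u'|y').\tag{5.4}$$

The density of $(M,U,M',U',Y')$ is

$$\pi(i)P_i(u)\phi(y-tu)\cdot\pi(j)e^{n\imath_t(j;y)}P_j(u'|y).\tag{5.5}$$

Fix $(i,u,y')$, and sum the factor after the dot over all $(j,u')$ allowed by $A$. We claim that the sum is at most $e^{-n\beta}$. If $\beta=0$, summing over $j$ gives at most $P(u'|y)$, and (5.4) proves the claim. If $\beta>0$, then $F'$ and (5.4) bound the factor by

$$e^{-n\beta}\pi(j)e^{n\imath_\eta(j;y')}P_j(u'|y'),$$

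whose sum is $e^{-n\beta}$.

On $A$, both $\langle u,y\rangle$ and $\langle u',y\rangle$ are within $\epsilon$ of $tC$. Expanding the squares gives

$$\begin{aligned}
|y'-u|^2-|y-tu|^2&\le(1-2t+\eta^2)C-2(\eta-t)\langle u,u'\rangle+4\epsilon\\
&\le(1-2t+\eta^2)C+6\epsilon .
\end{aligned}$$

Using this in (5.5) and applying (F1), we obtain

$$\Pr(A\cap\{Y'\notin\mathcal B_M\})\lesssim e^{n((1-2t+\eta^2)C-\beta+6\epsilon-E_1)} .\tag{5.6}$$

By (5.1), both (5.3) and (5.6) tend to zero when $\epsilon$ is small. This contradicts (5.2). □

**Theorem 5.1 (Converse theorem)** Let $E_1,E_2>0$, assume (3.1), and write $D=D(E_1,E_2)$.

1. We have $D<C$. If $D>0$, then
$$E_1\le C-2\sqrt{CD}+\bigl(\max\{\sqrt D,\,c-b\}\bigr)^2 .\tag{5.7}$$
2. If (1.2) holds, then $D\le R^*$.

*Proof:* For the first claim, let $0<s<\min\{\sqrt D,c\}$ and $t=s/c$. By Lemma 3.2 there is a finite model with $R>s^2$. Condition (4.1) then holds trivially, so $\imath_t(M;tU+Z)\to0$ in probability.

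Take $\eta\in[t,1]$ with $(1-\eta)c<b$, and take $\beta=0$ and a small $\alpha>0$. The first inequality in (5.1) holds, and $\Pr F\to1$. By Lemma 5.1 the second inequality must fail, so

$$E_1\le C-2cs+\eta^2C .$$

Let $\eta$ decrease to $\max\{t,1-b/c\}$, and then let $s$ increase to $\min\{\sqrt D,c\}$. If $D\ge C$, the result is $E_1\le0$, which is impossible. Otherwise the result is (5.7).

For the second claim, we first show that (1.2) implies

$$\min\{(\delta-a)_+^2,E_2\}\le(s^*)^2\omega(\delta)\qquad(0\le\delta\le2c).\tag{5.8}$$

From $s^*>b$ we get $a^2<2c(c-2b)\le2(c-b)^2$, and so $a+b<\sqrt2c$. From $E_1\ge2bc$ we get $a\ge b$. Thus $(a+b)^3\le4Ca$.

The last condition in (1.2) is precisely (5.8) at $\delta=a+b$. Larger $\delta$ are covered because $\omega$ is nondecreasing, and $\delta\le a$ is trivial. On $(a,a+b]$ we have

$$\frac{(\delta-a)^2}{\omega(\delta)}=\Bigl(1-\frac a\delta\Bigr)^2(4C-\delta^2).$$

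The derivative of this function has the sign of $4Ca-\delta^3\ge0$. This proves (5.8).

Suppose now that $D>R^*$, and take a finite model with $R>R^*$. By (5.8), condition (4.1) holds at $s^*$. By continuity it also holds at some $s$ with $s^*<s<c-b$. Put $t=s/c$. Lemma 4.1 gives

$$\imath_t(M;tU+Z)\to0\quad\text{in probability}.\tag{5.9}$$

Fix $\eta\in(1-b/c,1)$ and a small $\epsilon>0$. Apply Lemma 5.1 with $(\eta,1,E_2-\epsilon,0)$ in place of $(t,\eta,\alpha,\beta)$. This is allowed because $2(1-\eta)C<2bc\le E_1$. We obtain

$$\Pr\{\imath_\eta(M;\eta U+Z)>E_2-\epsilon\}\to1 .\tag{5.10}$$

Next consider Lemma 5.1 with the parameters $(t,\eta,\epsilon,E_2-2\epsilon)$. By (5.9) and (5.10), $\Pr F\to1$. The first inequality in (5.1) holds for small $\epsilon$, so the second must fail. Letting $\epsilon\to0$ and then $\eta\to1-b/c$ gives

$$E_1\le C-2cs+(c-b)^2-b^2=2c(c-b-s)<2c(c-b-s^*)=E_1,$$

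a contradiction. □

Theorems 2.1 and 5.1 together give the main result.

**Theorem 5.2 (Fundamental theorem)** Let $E_1,E_2>0$ satisfy (1.2), and let $d_n/n\to\infty$. Assume either that $\log d_n=o(n)$ or that $\sqrt{E_1}+\sqrt{E_2}>\sqrt C$. Then

$$D(E_1,E_2)=\Bigl(\sqrt C-\sqrt{E_2}-\frac{E_1}{2\sqrt C}\Bigr)^2-E_2 .\tag{5.11}$$

**Remark 5.1** For every $E_1\in(0,2C)$, conditions (1.2) hold for all sufficiently small $E_2>0$. Thus, when the dimension is subexponential, every rate in $(0,C)$ occurs as a value of (5.11).

**Remark 5.2** Substituting the wideband sphere-packing exponent into the bound of Ahlswede and Dueck gives the rate $(c-a)^2-2E_2$, for $a<c$. Under (1.2) we have $b+E_1/(2c)\le a^2/c<a$, so $R^*$ is strictly larger. Formula (5.11) also gives positive rates with $C\le E_1<2C$, where that bound gives none.

# 6 Channels with and without a bandwidth constraint

## 6.1 Infinite-bandwidth channels

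**Corollary 6.1** Let $d_n=\infty$ and $E_1,E_2>0$. Then

$$D(E_1,E_2)=\infty\quad\Longleftrightarrow\quad\sqrt{E_1}+\sqrt{E_2}\le\sqrt C .$$

If $\sqrt{E_1}+\sqrt{E_2}>\sqrt C$, the following statements hold.

1. $D(E_1,E_2)<C$. If in addition $E_1\ge E_2$, then $D(E_1,E_2)<C/4$.
2. Formula (5.11) holds under (1.2), and in particular whenever $s^*\ge\sqrt{3E_2}$.

*Proof:* The equivalence and the bound $D<C$ follow from Theorems 2.1 and 5.1.

Let $a+b>c$, $a\ge b$ and $D>0$. If $\sqrt D\ge c-b$, then (5.7) gives $\sqrt D\le c-a<c/2$. Otherwise it gives $2c\sqrt D\le C+(c-b)^2-a^2<C$. In both cases $D<C/4$.

Finally, let $a+b>c$ and $s^*\ge\sqrt3b$. Then $R^*+2E_2\ge4E_2$, so the first and third conditions of (1.2) hold. Since $a>c-b>0$, we have

$$\sqrt3\,b\le s^*<\frac{C-b^2}{2c},$$

and hence $b<(2-\sqrt3)c$. It follows that $E_1>(c-b)^2>2bc$, which is the second condition. □

**Example 6.1** Let $d_n=\infty$ and $E_2=C/100$. For $0<E_1\le0.81C$, arbitrarily many messages can be identified. For $0.81C<E_1\le1.45C$,

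$$D(E_1,E_2)=C\Bigl[\Bigl(0.9-\frac{E_1}{2C}\Bigr)^2-0.01\Bigr].$$

At the threshold, the capacity therefore falls from infinity to about $0.235C$.

## 6.2 AWGN channels

The discrete-time AWGN channel of [6], with signal power $P$ and noise power $N$, is the case $d_n=n$, $C=P/(2N)$ of (2.1). Here the Shannon capacity is $\frac12\log(1+2C)$, which is asymptotic to $C$ at low signal-to-noise ratio.

**Corollary 6.2** Let $e_1,e_2>0$ satisfy (1.2) with $(C,E_1,E_2)=(1,e_1,e_2)$. For the AWGN channel,

$$\frac{D(e_1C,e_2C)}{C}\le\Bigl(1-\sqrt{e_2}-\frac{e_1}2\Bigr)^2-e_2$$

at every signal-to-noise ratio. As $P/N\to0$, the left side converges to the right side.

*Proof:* Conditions (1.2) are homogeneous in $(C,E_1,E_2)$, so the inequality follows from Theorem 5.1.

For the limit, use the construction of Theorem 2.1 with slightly larger values of $e_1$ and $e_2$. By (2.3), $\epsilon=O(\sqrt C)$ for large $n$. The two exponents thus lose only $O(C^{3/2})$, and for small $C$ they remain at least $e_1C$ and $e_2C$. The claim follows from the continuity of $R^*$. □
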